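# Global identifiability and worst-case accuracy of subnetworks in a linear dynamic network: the case of partial excitation and measurement

Claude

*Autonomous unpublished manuscript*

## Abstract

Modules of a linear dynamic network are to be estimated from an experiment that excites an arbitrary set of nodes and measures an arbitrary set of nodes. The topology is known, the modules are unknown and of unrestricted order, and no structure is imposed on the disturbances.

When the module gains obey bounds with row and column sums at most $\rho<1$, the smallest achievable worst-case error is determined for every graph and every experiment, up to one logarithmic factor and a constant that depends only on $\rho$. It is governed by the error in the measured transfer functions plus the total gain of the walks that the experiment leaves open.

For model sets that contain all sufficiently small strictly proper modules, zero included, the analysis gives a necessary and sufficient condition for global identifiability. The input must be excited, the output must be measured, and the other devices must form a disconnecting set in a doubled graph. For modules with a common output, the cheapest such experiment is therefore a minimum cut. For one module and unit costs, it uses at most one device more than the cheapest generically identifying experiment. Under the gain bounds, arbitrary target sets are handled by a greedy allocation with logarithmic losses in cost and accuracy.

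## 1. Introduction

Large interconnected systems are commonly modeled as networks in which vertices are signals and edges are transfer functions, called modules [4, 3]. Often only a few modules are of interest, and only a few vertices can carry an actuator or a sensor. The user then needs to know how well these modules can be recovered and where the devices should go.

The qualitative part of this question is network identifiability. *Global* identifiability requires uniqueness for all models in a model set [5], and *generic* identifiability requires it for almost all [6]. When all vertices are excited, graph conditions are known for the generic notion [6] and for the global notion with all modules nonzero [7]. When all vertices are measured, Shi, Cheng and Van den Hof [1] characterized generic identifiability of a subnetwork by disconnecting sets. They derived an allocation algorithm and an indirect estimator from this condition, and named partial excitation with partial measurement as the next step.

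For that setting there are sufficient conditions [2], necessary conditions [2, 8], conditions for a decoupled version of local identifiability [9], and a characterization for separable networks [10]. Generic local identifiability has recently been shown not to imply generic uniqueness [11]. To our knowledge, no published graph condition is both necessary and sufficient for arbitrary networks and experiments. Less is known about accuracy, for which experiments have been compared on particular structures such as cycles [12].

This paper takes accuracy as the starting point and uses the worst-case error of control-oriented identification [15]. The main result is that, in a small-gain network with unknown modules of unrestricted order and unstructured disturbances, this error is described by a single explicit sum over walks. The description is sharp up to a logarithm, and its constants do not depend on the size of the network. The case in which the sum vanishes gives an exact condition for global identifiability, which also holds for model sets with large gains. Both results lead to allocation methods with optimality guarantees.

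Several ingredients have precedents.

- Elimination of unmeasured vertices, and the parallel path and loop condition, are due to Dankers et al. [13].
- The doubled graph is a version of the decoupled network of Legat and Hendrickx [9].
- Injecting signals to null other signals is classical in circuit analysis [16] and in disturbance decoupling. The latter also leads to minimum cuts, with sensors placed *before* actuators [14]. The opposite order appears here.
- Obstructing global identifiability by subgraphs is familiar from structural equation models [19].

The main technical step is the lower bound. It combines many overlapping walks into one perturbation that the experiment cannot detect.

Section 2 formulates the problem. Section 3 characterizes the worst-case error and Section 4 characterizes global identifiability. Section 5 treats allocation, Section 6 presents the estimator, and Section 7 records a duality. The lower bound is proved in the Appendix.

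## 2. Preliminaries and problem formulation

### 2.1 Dynamic networks

Let $\mathcal G=(\mathcal W,\mathcal E)$ be a directed graph on $\mathcal W=\{1,\dots,L\}$ without self-loops. The network is

$$w(t)=G(q)w(t)+r(t)+v(t),\tag{1}$$

where $q^{-1}$ is the delay operator and $G_{lk}=0$ unless $(k,l)\in\mathcal E$. An *experiment* is a pair of sets $\mathcal B,\mathcal C\subseteq\mathcal W$. The known excitation $r$ vanishes outside $\mathcal B$, and the signals $w_k$ with $k\in\mathcal C$ are measured.

**Assumption 1.** The matrix $G$ is real rational, proper and stable, $T=(I-G)^{-1}$ is stable, and all principal minors of $I-G(\infty)$ are nonzero.

No structure is imposed on the stationary disturbance $v$. Its spectrum then carries no information about $G$, because another network $G'$ produces the same disturbance on $w$ from $v'=(I-G')Tv$. The information in the experiment is thus the submatrix $T_{\mathcal C\mathcal B}$.

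### 2.2 Model sets

Let $\mathbb G^\star$ be the set of all $G$ with graph $\mathcal G$ that satisfy Assumption 1. An edge permits a module but does not force it to be nonzero. For quantitative statements we use prior bounds on the gains.

**Assumption 2.** The matrix $\Gamma\ge0$ satisfies $\Gamma_{lk}>0$ exactly when $(k,l)\in\mathcal E$. All its row sums and column sums are at most $\rho<1$.

Write $\|\cdot\|$ for the supremum of the modulus over all frequencies and, for a matrix, over all entries. The set $\mathcal M_\Gamma$ consists of all $G$ with real rational, stable, strictly proper entries such that $\|G_{lk}\|\le\Gamma_{lk}$. By the small-gain theorem, $\mathcal M_\Gamma\subseteq\mathbb G^\star$.

### 2.3 Identifiability and worst-case error

**Definition 1.** The module $G_{ji}$ is *globally identifiable* in $\mathcal M\subseteq\mathbb G^\star$ if $T_{\mathcal C\mathcal B}=T'_{\mathcal C\mathcal B}$ implies $G_{ji}=G'_{ji}$ for all $G,G'\in\mathcal M$. A subnetwork is globally identifiable if each of its modules is.

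In practice an open-loop identification step delivers an estimate $\hat T$ of the frequency response of $T_{\mathcal C\mathcal B}$. An *estimator* is any map from $\hat T$ to a function $\hat G$ of frequency.

**Definition 2.** For $\delta\ge0$, the *worst-case error* of the experiment for $G_{ji}$ is

$$\mathrm{Err}_{ji}(\delta)=\inf_{\text{estimators}}\ \sup\big\{\|\hat G-G_{ji}\|:\ G\in\mathcal M_\Gamma,\ \|\hat T-T_{\mathcal C\mathcal B}\|\le\delta\big\}.$$

In particular, $\mathrm{Err}_{ji}(0)$ is the error that no amount of data can remove.

### 2.4 Problem formulation

**Example 1.** Consider the target edge $1\to4$, a parallel path $1\to2\to3\to4$, and an edge $5\to2$.

(a) With $\mathcal B=\{1,2\}$ and $\mathcal C=\{3,4\}$, we have $G_{41}=T_{41}-T_{42}T_{31}/T_{32}$ if $T_{32}\neq0$, and $G_{41}=T_{41}$ otherwise. The module is globally identifiable.

(b) With $\mathcal B=\{1,3\}$ and $\mathcal C=\{2,4\}$, the module $G_{32}$ enters the data only through $T_{41}$. It can be traded against $G_{41}$, which is not identifiable.

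(c) With $\mathcal B=\{1,5\}$ and $\mathcal C=\{3,4\}$, we have $G_{41}=T_{41}-T_{45}T_{31}/T_{35}$ whenever $T_{35}\ne0$. The module is generically identifiable, but the second actuator becomes useless as $G_{25}\to0$.

The goal is to determine $\mathrm{Err}_{ji}(\delta)$ from the graph and the gain bounds, to decide global identifiability, and to choose $(\mathcal B,\mathcal C)$ at low cost.

### 2.5 Notations and definitions

A walk may repeat vertices. Its weight is the product of the entries of $\Gamma$ along its edges. A *marked walk* is a walk $v_0,\dots,v_m$, $m\ge1$, with one distinguished step $(v_p,v_{p+1})$. Its *first part* is $v_1,\dots,v_p$ and its *second part* is $v_{p+1},\dots,v_{m-1}$. Either part may be empty.

The total weight of all marked walks from $k$ to $l$ is $W_{lk}$, where $W=\sum_{m\ge1}m\Gamma^m$. Set

$$\kappa=(1-\rho)^{-2},\qquad \varphi(\lambda)=\frac{\lambda}{\log(2+1/\lambda)},\qquad\varphi(0)=0 .$$

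All row and column sums of $W$ are at most $\kappa$, and hence so is its spectral norm.

The vector $\mathbf e_k$ is the $k$th unit vector. The diagonal matrix $D_{\mathcal X}$ has entry $0$ on $\mathcal X$ and $1$ elsewhere. A $\mathcal V_1$–$\mathcal V_2$ *disconnecting set* meets every path from $\mathcal V_1$ to $\mathcal V_2$. By Menger's theorem [18], its minimum size equals the maximum number $b_{\mathcal V_1\to\mathcal V_2}$ of vertex disjoint paths from $\mathcal V_1$ to $\mathcal V_2$.

## 3. Path-based characterization of the worst-case error

**Definition 3.** A marked walk is *open* if its first part contains no excited vertex and its second part contains no measured vertex. For an edge $(i,j)$ with $i\in\mathcal B$ and $j\in\mathcal C$, the *leakage* $\Lambda_{ji}$ is the total weight of the open marked walks from $i$ to $j$, other than the edge $(i,j)$ itself.

The leakage is computed from two linear systems:

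$$x=\mathbf e_j^\top(I-\Gamma D_{\mathcal C})^{-1},\qquad y=(I-D_{\mathcal B}\Gamma)^{-1}\mathbf e_i,\qquad \Lambda_{ji}=x\Gamma y-\Gamma_{ji}.\tag{2}$$

Here $y_k$ is the weight of the walks from $i$ to $k$ that avoid $\mathcal B$ after their start. Similarly, $x_l$ is the weight of the walks from $l$ to $j$ that avoid $\mathcal C$ before their end. In particular $x_j=y_i=1$.

**Theorem 1.** Let Assumption 2 hold and let $(i,j)\in\mathcal E$. If $i\notin\mathcal B$ or $j\notin\mathcal C$, then $\mathrm{Err}_{ji}(\delta)=\Gamma_{ji}$ for all $\delta\ge 0$. Otherwise, for all $\delta\ge0$,

$$c_\rho\min\{\Gamma_{ji},\ \delta+\varphi(\Lambda_{ji})\}\ \le\ \mathrm{Err}_{ji}(\delta)\ \le\ \min\{\Gamma_{ji},\ 6\delta+2\Lambda_{ji}\},\tag{3}$$

where $c_\rho\in(0,1]$ depends only on $\rho$.

The proof is in the Appendix, and its upper bound relies on the estimator of Section 6. The constant obtained is $c_\rho=e^{-O(\kappa)}$ and has not been optimized.

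The theorem separates two sources of error. The first-step error is amplified by at most a factor six, however many devices are used and however ill-conditioned $T_{\mathcal C\mathcal B}$ is. The leakage is a bias that no estimator can reduce by more than a constant times a logarithm. In Example 1, the leakage is zero in (a) and equals $\Gamma_{43}\Gamma_{32}\Gamma_{21}$ in both (b) and (c).

**Example 2.** Neither side of (3) can be improved in its order of dependence on $\Lambda_{ji}$. Take the target edge and one parallel path of $m\ge2$ edges, with all bounds equal to $\rho/2$ and $\mathcal B=\{i\}$.

If $\mathcal C=\{j\}$, then $\Lambda_{ji}=m(\rho/2)^m$. The estimate $T_{ji}$ has error at most $(\rho/2)^m$, which is of order $\varphi(\Lambda_{ji})$.

If all vertices are measured, then $\Lambda_{ji}=(\rho/2)^m$. Lemma 3 in the Appendix, with $\mathcal S$ the interior of the path and $\mathcal U=\emptyset$, gives $\mathrm{Err}_{ji}(0)\ge\Lambda_{ji}/(32\kappa)$.

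**Remark 1.** The lower bound is not caused by a few exceptional models. For $\delta>0$ it remains valid when $\mathcal M_\Gamma$ is replaced by any dense subset, such as the networks with all modules nonzero. Indeed, it is proved by comparing pairs of networks, and $G\mapsto T$ is continuous on $\mathcal M_\Gamma$.

## 4. Disconnecting-set-based conditions

### 4.1 Global identifiability based on disconnecting sets

Whether the leakage vanishes depends only on the graph and the experiment. This property decides global identifiability, also when large gains are allowed.

**Theorem 2.** Let $\mathcal M_\Gamma\subseteq\mathcal M\subseteq\mathbb G^\star$ for some $\Gamma$ satisfying Assumption 2, and let $(i,j)\in\mathcal E$. Then $G_{ji}$ is globally identifiable in $\mathcal M$ if and only if $i\in\mathcal B$, $j\in\mathcal C$, and the edge $(i,j)$ is the only open marked walk from $i$ to $j$.

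*Proof.* If the condition fails, the proof of Theorem 1 provides two networks in $\mathcal M_\Gamma$ with the same $T_{\mathcal C\mathcal B}$ and different $G_{ji}$.

Suppose that the condition holds, and that $G,G'\in\mathbb G^\star$ have the same $T_{\mathcal C\mathcal B}$. Define

$$\xi=\mathbf e_j^\top(I-GD_{\mathcal C})^{-1},\qquad \eta=(I-D_{\mathcal B}G')^{-1}\mathbf e_i .$$

The inverses exist because their determinants are principal minors of $I-G$ and $I-G'$. We have $\xi_j=\eta_i=1$. By the Cayley–Hamilton theorem, the inverses are polynomials in $GD_{\mathcal C}$ and $D_{\mathcal B}G'$. Hence $\xi_l\neq0$ implies $x_l>0$, and $\eta_k\ne0$ implies $y_k>0$.

The row $\xi(I-G)=\mathbf e_j^\top-\xi G(I-D_{\mathcal C})$ is supported on $\mathcal C$. Likewise, $(I-G')\eta$ is supported on $\mathcal B$. Therefore

$$0=\xi(I-G)(T-T')(I-G')\eta=\sum_{(k,l)\in\mathcal E}\xi_l\,(G_{lk}-G'_{lk})\,\eta_k .\tag{4}$$

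Since $\Lambda_{ji}=0$, we have $x_ly_k=0$ on every edge other than $(i,j)$. So (4) reduces to $G_{ji}=G'_{ji}$. ∎

**Remark 2.** If some modules are known, their terms vanish in (4). It is then sufficient to exclude the open marked walks whose marked edge is an unknown module other than the target. Necessity is not claimed in that case.

Now consider a subnetwork $G_{j\mathcal I}$ in the sense of [1], consisting of the modules from a set $\mathcal I$ of in-neighbors of $j$ to $j$. The *doubled graph* has two copies $k'$ and $k''$ of every vertex. For every $(k,l)\in\mathcal E$ it has the edges $(k',l')$ and $(k'',l'')$. It also has the edge $(k',l'')$ unless $(k,l)$ is a target.

**Corollary 1.** For $\mathcal M$ as in Theorem 2, $G_{j\mathcal I}$ is globally identifiable if and only if $\mathcal I\subseteq\mathcal B$, $j\in\mathcal C$, and

$$(\mathcal B\setminus\mathcal I)'\cup(\mathcal C\setminus\{j\})''$$

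is an $\mathcal I'$–$\{j''\}$ disconnecting set in the doubled graph.

*Proof.* Assume $\mathcal I\subseteq\mathcal B$ and $j\in\mathcal C$. An open marked walk whose marked edge is a target must consist of that edge alone. Every other open marked walk from $\mathcal I$ to $j$ lifts to a walk from $\mathcal I'$ to $j''$ that changes copies at the mark and avoids the displayed set.

Conversely, take a path from $\mathcal I'$ to $j''$ that avoids the set, and start it at its last vertex in $\mathcal I'$. It projects to an open marked walk whose marked edge is not a target. Theorem 2 completes the proof. ∎

The condition can thus be checked by one graph search.

### 4.2 An ordered parallel path and loop condition

Call a walk *blocked* if, among its internal vertices, an excited one occurs at or before a measured one. A single internal vertex that is both excited and measured suffices.

**Proposition 1.** For $\mathcal M$ as in Theorem 2, $G_{ji}$ is globally identifiable if and only if $i\in\mathcal B$, $j\in\mathcal C$, and the following are all blocked:

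1. every path from $i$ to $j$ other than the edge $(i,j)$;
2. if $i\notin\mathcal C$, every cycle from $i$ to $i$ that avoids $j$;
3. if $j\notin\mathcal B$, every cycle from $j$ to $j$ that avoids $i$;
4. if $i\notin\mathcal C$ and $j\notin\mathcal B$, every path from $j$ to $i$.

*Proof.* A blocked walk has no open marking. An unblocked walk has one: mark the step that leaves its last measured internal vertex, or its first step if there is no such vertex.

By (7) in the Appendix, $\Lambda_{ji}=0$ therefore holds exactly when all walks of the four listed types, with internal vertices outside $\{i,j\}$, are blocked. Deleting the piece between two occurrences of an internal vertex leaves an unblocked walk unblocked. It is thus enough to check paths and cycles. ∎

## 5. Signal allocation

### 5.1 Modules with a common output

Give every possible actuator and every possible sensor a cost in $[0,\infty]$. Cost zero describes a device that is already installed, and infinite cost describes a forbidden location.

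**Corollary 2.** For $\mathcal M$ as in Theorem 2, a minimum-cost experiment that makes $G_{j\mathcal I}$ globally identifiable is found by one maximum-flow computation.

*Proof.* The actuators on $\mathcal I$ and the sensor on $j$ are mandatory. Give $k'$ the cost of an actuator at $k$, and give $k''$ the cost of a sensor at $k$. By Corollary 1, what remains is a minimum-weight vertex cut between $\mathcal I'$ and $j''$ that contains none of these terminals. This is a maximum-flow problem [18]. ∎

Global identifiability might be expected to cost much more than generic identifiability. For a single module and unit costs, it does not. Let $\mathcal N_j^-$ be the set of in-neighbors of $j$, and $\mathcal N_i^+$ the set of out-neighbors of $i$. When all modules are unknown and of unrestricted order, generic identifiability of $G_{ji}$ from $T_{\mathcal C\mathcal B}$ requires

$$b_{\mathcal B\to\mathcal N_j^-}=1+b_{\mathcal B\to\mathcal N_j^-\setminus\{i\}},\qquad b_{\mathcal N_i^+\to\mathcal C}=1+b_{\mathcal N_i^+\setminus\{j\}\to\mathcal C};\tag{5}$$

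see [1, 6] and [2, Lemma 1].

**Proposition 2.** If $(\mathcal B,\mathcal C)$ satisfies (5), then some experiment with at most $2\min\{|\mathcal B|,|\mathcal C|\}+1$ devices makes $G_{ji}$ globally identifiable in $\mathbb G^\star$.

*Proof.* As in [1], let $\mathcal D$ be a minimum $\mathcal B$–$(\mathcal N_j^-\setminus\{i\})$ disconnecting set. By (5) and Menger's theorem, there are $|\mathcal D|+1$ disjoint paths from $\mathcal B$ to $\mathcal N_j^-$. In particular $|\mathcal B|\ge|\mathcal D|+1$.

One of these paths ends at $i$. The others contain all vertices of $\mathcal D$, so the path to $i$ avoids $\mathcal D$. It follows that $i\notin\mathcal D$ and that every walk from $i$ to $\mathcal N_j^-\setminus\{i\}$ meets $\mathcal D$.

Consequently, every walk from $i$ to $j$ with at least two steps has an internal vertex in $\mathcal D\cup\{i\}$. Exciting $\mathcal D\cup\{i\}$ and measuring $\mathcal D\cup\{i,j\}$ blocks all of them, using at most $2|\mathcal B|+1$ devices. The bound $2|\mathcal C|+1$ follows by the duality in Section 7. ∎

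With unit costs, Corollary 2 therefore also solves the joint allocation problem for *generic* identifiability of one module, to within one device.

### 5.2 Arbitrary subnetworks with a prescribed accuracy

Let $\mathcal F\subseteq\mathcal E$ be any set of target edges. View an experiment as a set $X$ of devices, and write $\Lambda_f(X)$ for the leakage of $f\in\mathcal F$. For a threshold $\mu>0$, define

$$\Psi(X)=\sum_{f\in\mathcal F}\max\{\Lambda_f(X)-\mu,\,0\}.$$

**Algorithm 1 (allocation for a prescribed accuracy).**

1. Let $X$ contain the actuators at the inputs of the targets, the sensors at their outputs, and all devices of zero cost.
2. While $\Psi(X)>\mu$, add a device with the largest decrease of $\Psi$ per unit cost.
3. Return $X$.

By (2), the algorithm solves polynomially many linear systems. The next result compares it with all experiments and all estimators.

**Theorem 3.** Let Assumption 2 hold and let $0<\varepsilon<c_\rho\min_{f\in\mathcal F}\Gamma_f$. Suppose that some experiment of finite cost $K$ has $\mathrm{Err}_f(0)\le\varepsilon$ for all $f\in\mathcal F$. Then Algorithm 1 with $\mu=c_\rho^{-1}\varepsilon\log(2+2/\varepsilon)$ returns an experiment of cost at most

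$$K\big(2+\log(1+\kappa|\mathcal F|/\mu)\big)$$

for which $\mathrm{Err}_f(\delta)\le6\delta+4\mu$ for all $f\in\mathcal F$ and all $\delta\ge0$.

*Proof.* Let $X^*$ be the given experiment. By Theorem 1, it excites the inputs and measures the outputs of all targets, and $\varphi(\Lambda_f(X^*))\le\varepsilon/c_\rho$. Considering separately whether or not $\Lambda_f(X^*)\le\varepsilon/2$, we obtain $\Lambda_f(X^*)\le\mu$. Hence $\Psi(X^*)=0$, and step 1 costs at most $K$.

The rest is the greedy covering argument [17]. A marked walk ceases to be open as soon as $X$ contains an actuator on its first part or a sensor on its second part. Thus $-\Lambda_f$ is a weighted coverage function up to a constant. Truncation and summation preserve monotone submodularity, so $-\Psi$ is monotone and submodular.

Since $\Psi(X\cup X^*)=0$, some device of $X^*$ decreases $\Psi$ by at least $\Psi(X)/K$ per unit cost. A greedy step of cost $c$ therefore has $c\le K$ and multiplies $\Psi$ by at most $e^{-c/K}$. Initially $\Psi\le\kappa|\mathcal F|$, so all greedy steps except the last cost at most $K\log(1+\kappa|\mathcal F|/\mu)$ in total.

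At termination $\Lambda_f\le2\mu$ for every $f$, and Theorem 1 gives the error bound. ∎

## 6. Indirect identification method

The indirect method of [1] inverts a submatrix of $T$, which can be arbitrarily ill-conditioned. The following method avoids that inversion. It looks for a small combination of excitations that produces a unit signal at $i$ and cancels all other influences on $j$.

Let $i\in\mathcal B$ and $j\in\mathcal C$. Fix a frequency and omit it from the notation. For $r\in\mathbb C^L$ supported on $\mathcal B$, set

$$\hat w_{\mathcal C}=\hat T r_{\mathcal B},\qquad \hat\sigma_k=\begin{cases}\hat w_k,&k\in\mathcal C,\\ r_k,&k\notin\mathcal C.\end{cases}$$

With $x$ from (2) and $a=x\Gamma$, define

$$J(r)=(a_i-\Gamma_{ji})+\sum_k a_k\,|(\hat\sigma-\mathbf e_i)_k|+2\delta\|r\|_1 .\tag{6}$$

The estimate is $\hat G=\hat w_j-r_j$ at a minimizer of $J$. The minimum is attained because $J$ is a constant plus a weighted $\ell_1$ seminorm of an affine function of $r$. Finding it is a second-order cone program.

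**Theorem 4.** Let Assumption 2 hold, and let $i\in\mathcal B$, $j\in\mathcal C$, $G\in\mathcal M_\Gamma$ and $\|\hat T-T_{\mathcal C\mathcal B}\|\le\delta$. At every frequency,

$$|\hat G-G_{ji}|\le\min_rJ(r)\le6\delta+2\Lambda_{ji}.$$

*Proof.* By (2), $x=\mathbf e_j^\top+aD_{\mathcal C}$ and $y=\mathbf e_i+D_{\mathcal B}\Gamma y$. The row sums of $\Gamma$ give

$$\sum_ka_k\le\rho\sum_kx_k=\rho\Big(1+\sum_{k\notin\mathcal C}a_k\Big),$$

so $\sum_{k\in\mathcal C}a_k\le\rho$. The column sums give $\sum_{k\in\mathcal B}(\Gamma y)_k\le\rho$ in the same way.

*First inequality.* Let $w=Tr$, and let $\sigma=(I-D_{\mathcal C})w+D_{\mathcal C}r$ be the exact version of $\hat\sigma$. Since $w-r=Gw$, we have $\sigma=(I-D_{\mathcal C}G)w$. Hence

$$w_j-r_j=\alpha\sigma,\qquad\alpha=\mathbf e_j^\top(I-GD_{\mathcal C})^{-1}G .$$

The Neumann series shows that $|\alpha_k|\le a_k$ and $|\alpha_i-G_{ji}|\le a_i-\Gamma_{ji}$. Thus

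$$|w_j-r_j-G_{ji}|\le(a_i-\Gamma_{ji})+\sum_ka_k|(\sigma-\mathbf e_i)_k| .$$

Replacing $T_{\mathcal C\mathcal B}$ by $\hat T$ changes each $w_k$, $k\in\mathcal C$, by at most $\delta\|r\|_1$. This adds at most $(1+\rho)\delta\|r\|_1$ to the bound. Hence $|\hat w_j-r_j-G_{ji}|\le J(r)$ for every $r$.

*Second inequality.* Let $\eta=(I-D_{\mathcal B}G)^{-1}\mathbf e_i$, so that $|\eta_k|\le y_k$. Choose

$$r=(I-G)\eta=\mathbf e_i-(I-D_{\mathcal B})G\eta .$$

This vector is supported on $\mathcal B$ and satisfies $\|r\|_1\le1+\rho$. It gives $w=\eta$ and $\sigma-\mathbf e_i=(D_{\mathcal B}-D_{\mathcal C})G\eta$. Therefore

$$J(r)\le\Big[a_i-\Gamma_{ji}+\sum_{k\notin\mathcal B}a_k(\Gamma y)_k\Big]+\sum_{k\notin\mathcal C}a_k(\Gamma y)_k+(2+\rho)(1+\rho)\delta .$$

The bracket equals $ay-\Gamma_{ji}=\Lambda_{ji}$. The next sum equals $x\Gamma y-(\Gamma y)_j\le\Lambda_{ji}$. The last term is at most $6\delta$. ∎

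The optimal value of (6) is an error certificate computed from the data. Any high-probability bound on $\|\hat T-T_{\mathcal C\mathcal B}\|$ yields a bound on the module with the same probability.

## 7. Duality

Reversing all edges and exchanging $\mathcal B$ with $\mathcal C$ transposes $T_{\mathcal C\mathcal B}$. It also maps open marked walks to open marked walks and preserves Assumption 2. Each result therefore has a dual. In particular, Corollaries 1 and 2 have counterparts for subnetworks whose modules share an input.

## 8. Conclusion

For small-gain networks with unknown modules of unrestricted order, the leakage determines the worst-case error of any experiment, up to a logarithm and a constant depending on the gain margin. Its vanishing characterizes global identifiability in every model set that contains all sufficiently small strictly proper modules. These facts give an exact minimum-cut allocation for modules with a common output, an approximate allocation for arbitrary targets, and a convex estimator with an error certificate.

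The lower bounds do not cover known modules, fixed module orders, or disturbances with a known correlation structure, each of which supplies extra information. A graph characterization of generic identifiability for a given experiment is not obtained here.

## Appendix: Proof of Theorem 1

The lower bound rests on three lemmas. The first reduces the leakage to four types of walks. The second divides the vertices into an unexcited side and an unmeasured side, while keeping a logarithmic fraction of the weight. The third turns such a division into two indistinguishable networks.

In the lemmas, $i\in\mathcal B$, $j\in\mathcal C$ and $\gamma=\Gamma_{ji}$. Put

$$\mathcal S_0=\mathcal W\setminus(\mathcal B\cup\{j\}),\qquad\mathcal U_0=\mathcal W\setminus(\mathcal C\cup\{i\}).$$

Call $(s,t)$ a *terminal pair* if $s\in\{i\}\cup(\{j\}\setminus\mathcal B)$ and $t\in\{j\}\cup(\{i\}\setminus\mathcal C)$. For such a pair, let $n\in\{0,1,2\}$ be the number of the equalities $s=j$ and $t=i$ that hold.

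For $\mathcal S\subseteq\mathcal S_0$ and $\mathcal U\subseteq\mathcal U_0$, let $\lambda_{ts}(\mathcal S,\mathcal U)$ be the total weight of the marked walks from $s$ to $t$ with first part in $\mathcal S$ and second part in $\mathcal U$, excluding the single edge $(i,j)$. Write $\lambda_{ts}=\lambda_{ts}(\mathcal S_0,\mathcal U_0)$. All these numbers are at most $\kappa$.

**Lemma 1.** With $x,y$ from (2),

$$\Lambda_{ji}=\sum_{(s,t)\text{ terminal}}x_t\,\lambda_{ts}\,y_s,\tag{7}$$

and $x_ty_s>0$ for each terminal pair. Some terminal pair satisfies $\gamma^n\lambda_{ts}\ge\Lambda_{ji}/(16\kappa^3)$.

*Proof.* Cut an open marked walk at its last visit $s$ to $\{i,j\}$ before the marked step, and at its first visit $t$ to $\{i,j\}$ after that step. Openness makes $(s,t)$ a terminal pair. The three pieces are counted by $y_s$, $\lambda_{ts}$ and $x_t$, and the decomposition is a bijection. This proves (7). Positivity holds because $y_j\ge\gamma$ if $j\notin\mathcal B$, and $x_i\ge\gamma$ if $i\notin\mathcal C$.

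All entries of $x$ and $y$ are at most $(1-\rho)^{-1}\le\kappa$. Cut a walk counted by $y_j$ at its first visit to $j$. The initial piece is either the target edge or, with its last step marked, a walk counted by $\lambda_{ji}$. Hence $y_j\le\kappa(\gamma+\lambda_{ji})$. The same bound holds for $x_i$.

If $\lambda_{ji}\ge\gamma$, each term of (7) is at most $2\kappa^3\lambda_{ji}$. Otherwise each term is at most $4\kappa^2\gamma^n\lambda_{ts}$. There are at most four terms. ∎

**Lemma 2.** For every terminal pair there are *disjoint* sets $\mathcal S\subseteq\mathcal S_0$ and $\mathcal U\subseteq\mathcal U_0$ with $\lambda_{ts}(\mathcal S,\mathcal U)\ge c\,\varphi(\lambda_{ts})$, where $c>0$ depends only on $\rho$.

*Proof.* Let $\lambda=\lambda_{ts}$, which we may assume positive. Let $\Pi$ be the set of marked walks it counts, and let $\Gamma(\pi)$ be the weight of $\pi\in\Pi$.

Only the vertices of $\mathcal H=\mathcal S_0\cap\mathcal U_0$ can lie on both sides. Put $\mathcal S_0\setminus\mathcal H$ in $\mathcal S$ and $\mathcal U_0\setminus\mathcal H$ in $\mathcal U$. For $h\in\mathcal H$, define:

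- $f_h$, the weight of the walks from $s$ to $h$ whose vertices after the start lie in $\mathcal S_0$;
- $g_h$, the weight of the walks from $h$ to $t$ whose vertices before the end lie in $\mathcal U_0$.

If $f_h=0$, then $h$ occurs in no first part, and we put it in $\mathcal U$. If $f_h>0=g_h$, then $h$ occurs in no second part, and we put it in $\mathcal S$. Let $\mathcal H_+$ be the set of remaining vertices of $\mathcal H$, and set

$$u_h=\sqrt{f_hg_h},\qquad\theta_h=\sqrt{g_h/f_h},\qquad h\in\mathcal H_+ .$$

Concatenate a walk counted by $f_h$ with a walk counted by $g_h$, and mark the last step of the former. Different choices give different members of $\Pi$, so

$$\sum_{h\in\mathcal H_+}u_h^2\le\lambda.\tag{8}$$

*Step 1: walks with disjoint parts.* Call $\pi\in\Pi$ *separated* if its two parts share no vertex. If $\pi$ is not separated, let $h$ be the earliest vertex of its first part that also occurs in its second part. Delete the closed marked walk from there to the last occurrence of $h$, and mark the step entering $h$. The result is a separated member of $\Pi$.

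The result and the deleted piece together determine $\pi$. For a given result, the possible deleted pieces have total weight at most $W_{hh}\le\kappa$. The separated walks therefore have weight at least $\lambda/(1+\kappa)\ge\lambda/(2\kappa)$.

*Step 2: a product bound.* Let $A_0(\pi)$ be the sum of $\theta_h$ over the visits of the first part to $\mathcal H_+$. Let $Z_0(\pi)$ be the sum of $1/\theta_h$ over the visits of the second part to $\mathcal H_+$.

Cut $\pi$ at the visits in question, and bound the total weight of the piece carrying the mark by an entry of $W$. Since $f_h\theta_h=g_h/\theta_h=u_h$, inequality (8) gives

$$\sum_\pi\Gamma(\pi)A_0(\pi)\le\sum_hW_{th}u_h\le\kappa\sqrt\lambda,$$

$$\sum_\pi\Gamma(\pi)Z_0(\pi)\le\sum_hu_hW_{hs}\le\kappa\sqrt\lambda,$$

$$\sum_\pi\Gamma(\pi)A_0(\pi)Z_0(\pi)\le\sum_{h,k}u_kW_{kh}u_h\le\kappa\lambda .$$

Put $A=A_0+\sqrt\lambda$ and $Z=Z_0+\sqrt\lambda$. Then

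$$\sum_\pi\Gamma(\pi)A(\pi)Z(\pi)\le3\kappa\lambda+\lambda^2\le4\kappa\lambda .$$

By Markov's inequality, the walks with $AZ>16\kappa^2$ have weight at most $\lambda/(4\kappa)$. So the separated walks with $AZ\le16\kappa^2$ have weight at least $\lambda/(4\kappa)$.

*Step 3: choosing a scale.* These walks satisfy $\sqrt\lambda\le A\le16\kappa^2/\sqrt\lambda$. This range is covered by at most $N=\log_2(32\kappa^2/\lambda)$ intervals of the form $[\tau_0,2\tau_0)$. One interval therefore contains the values of $A$ for a family $\Pi^*$ of such walks with weight at least $\lambda/(4\kappa N)$.

Set $\tau=\tau_0/(4\kappa)$. Every $\pi\in\Pi^*$ has $A<2\tau_0$ and $Z\le16\kappa^2/\tau_0$, and hence

$$A/\tau+\tau Z\le12\kappa .$$

*Step 4: random division.* Independently for each $h\in\mathcal H_+$, put $h$

- in $\mathcal S$ with probability $(1+\theta_h/\tau)^{-1}\ge e^{-\theta_h/\tau}$;
- in $\mathcal U$ with the remaining probability $(1+\tau/\theta_h)^{-1}\ge e^{-\tau/\theta_h}$.

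A walk in $\Pi^*$ is separated. Its first part therefore lands in $\mathcal S$ and its second part in $\mathcal U$ with probability at least $e^{-A/\tau-\tau Z}\ge e^{-12\kappa}$. Taking expectations, some outcome satisfies

$$\lambda_{ts}(\mathcal S,\mathcal U)\ge\frac{e^{-12\kappa}\,\lambda}{4\kappa\log_2(32\kappa^2/\lambda)}\ge c\,\varphi(\lambda).\qquad∎$$

**Lemma 3.** Let $(s,t)$ be a terminal pair, let $\mathcal S\subseteq\mathcal S_0$ and $\mathcal U\subseteq\mathcal U_0$ be disjoint, and let $\lambda=\lambda_{ts}(\mathcal S,\mathcal U)$. There are $G,G'\in\mathcal M_\Gamma$ with the same $T_{\mathcal C\mathcal B}$ and

$$\|G_{ji}-G'_{ji}\|\ge\frac{\min\{\gamma,\gamma^n\lambda\}}{16\kappa}.$$

*Proof.* Set $G_{ji}=\tfrac12\gamma q^{-1}$. Set all other modules to zero, except those in three disjoint groups.

- *Source modules* go from $\mathcal S\cup\{s\}$ to $\mathcal S$. They equal $\Gamma_{lk}q^{-1}$, halved for those that leave $s$.
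- *Sink modules* go from $\mathcal U$ to $\mathcal U\cup\{t\}$. They equal $\Gamma_{lk}q^{-1}$, halved for those that enter $t$.
- *Crossing modules* go from $\mathcal S\cup\{s\}$ to $\mathcal U\cup\{t\}$ and exclude $G_{ji}$. They equal $\beta\Gamma_{lk}q^{-1}$, with $\beta\in[0,1]$.

Let $P_k$ be the transfer from $s$ to $k$ through source modules, and $Q_l$ the transfer from $l$ to $t$ through sink modules, with $P_s=Q_t=1$. Define

$$F=\sum_{(k,l)\text{ crossing}}Q_lG_{lk}P_k,\qquad \nu=\sum_{l\in\mathcal U\cup\{t\}}Q_lr_l .$$

The function $F$ is rational, stable and strictly proper. Its impulse response is nonnegative, so $\|F\|=F(1)$. Moreover, $F(1)$ is proportional to $\beta$ and is at least $\lambda/4$ at $\beta=1$. Choose $\beta$ so that

$$F(1)=\min\{\lambda/4,\gamma/2\}\ \text{ if }n=0,\qquad F(1)=\min\{\lambda/4,1/2\}\ \text{ if }n\ge1 .$$

Consider (1) with $v=0$. No vertex of $\mathcal S$ is excited, so $w_k=P_kw_s$ for $k\in\mathcal S$. No vertex of $\mathcal U$ is measured, and every vertex outside $\mathcal S\cup\mathcal U\cup\{i,j\}$ is isolated. We obtain $G'$ by deleting all crossing modules and compensating as follows.

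1. *Case $(s,t)=(i,j)$.* Here $w_i=r_i$ and $w_j=(G_{ji}+F)r_i+\nu$. Put $G'_{ji}=G_{ji}+F$.
2. *Case $(s,t)=(i,i)$.* Here $w_i=\nu/(1-F)$, and $i$ is not measured. Divide $G_{ji}$ and the source modules leaving $i$ by $1-F$.
3. *Case $(s,t)=(j,j)$.* Here $r_j=0$, $w_i=r_i$ and $w_j=(G_{ji}r_i+\nu)/(1-F)$. Divide $G_{ji}$ and the sink modules entering $j$ by $1-F$.
4. *Case $(s,t)=(j,i)$.* Here $r_j=0$, $i$ is not measured, and $w_j=G_{ji}\nu/(1-G_{ji}F)$. Put $G'_{ji}=G_{ji}/(1-G_{ji}F)$.

In each case all measured signals are unchanged for every excitation on $\mathcal B$. Every modified module was at half its bound. In case 1 we add a term of norm at most $\gamma/2$, and in the other cases we multiply by a stable proper factor of norm at most $2$. Hence $G'\in\mathcal M_\Gamma$.

At frequency zero, $G'_{ji}-G_{ji}\ge(\gamma/2)^nF(1)$. The claim follows because $\min\{\lambda,2\}\ge\lambda/\kappa$. ∎

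*Proof of Theorem 1.* The zero estimate has error at most $\gamma=\Gamma_{ji}$. Together with Theorem 4, this gives the upper bounds.

For the lower bounds, suppose that $G,G'\in\mathcal M_\Gamma$ satisfy $\|T_{\mathcal C\mathcal B}-T'_{\mathcal C\mathcal B}\|\le2\delta$. The average of the two responses is an admissible $\hat T$ for both, so

$$\mathrm{Err}_{ji}(\delta)\ge\tfrac12\|G_{ji}-G'_{ji}\|.\tag{9}$$

First take the two networks whose only nonzero module is $G_{ji}=\pm d\,q^{-1}$, with $0\le d\le\gamma$. They have $T=I+G$. If $i\notin\mathcal B$ or $j\notin\mathcal C$, they are indistinguishable, and $d=\gamma$ gives $\mathrm{Err}_{ji}(\delta)=\gamma$. Otherwise, $d=\min\{\gamma,\delta\}$ gives

$$\mathrm{Err}_{ji}(\delta)\ge\min\{\gamma,\delta\}.\tag{10}$$

Next apply Lemmas 2 and 3 to the terminal pair provided by Lemma 1. The functions $\varphi(\lambda)$ and $\varphi(\lambda)/\lambda$ are increasing, and $\gamma<1$. Hence

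$$\gamma^n\varphi(\lambda_{ts})\ge\varphi(\gamma^n\lambda_{ts})\ge\varphi\Big(\frac{\Lambda_{ji}}{16\kappa^3}\Big)\ge\frac{\varphi(\Lambda_{ji})}{16\kappa^3\log_2(32\kappa^3)} .$$

We thus obtain two networks in $\mathcal M_\Gamma$ with the same $T_{\mathcal C\mathcal B}$ whose target modules differ by at least $2c'\min\{\gamma,\varphi(\Lambda_{ji})\}$, where $c'\in(0,1]$ depends only on $\rho$. By (9),

$$\mathrm{Err}_{ji}(\delta)\ge c'\min\{\gamma,\varphi(\Lambda_{ji})\}.$$

Averaging this inequality with (10) proves (3) with $c_\rho=c'/2$. ∎
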